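# Learning ResNets of Any Depth from Scalar Labels in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that deep ReLU residual networks can be learned one block at a time, from Gaussian inputs that each carry one noisy real or binary label. The running time is polynomial, with an exponent that does not depend on the depth, and every hidden unit is recovered. We assume neither a training oracle nor a weak learning condition. The target must have fewer hidden units than input coordinates, full-rank weights, polynomial Lipschitz constants and non-degenerate activations. Its weights are otherwise arbitrary, up to a small random perturbation. Such networks can simulate every Boolean circuit of polynomial size. The proof rests on a consequence of the identity loops: for each unit, however deep, one fixed mixed second derivative of the output vanishes except where that unit switches.

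## 1 Introduction

Can a deep residual network be learned efficiently from labeled examples? If it can, what do its identity loops contribute?

Huang, Ash, Langford and Schapire (2018) approached these questions through boosting. Their algorithm, BoostResNet, trains the blocks of a ResNet (He et al., 2016) one after another, and its training error falls exponentially with depth. The guarantee has two premises: an oracle solves the non-convex problem for one block, and each block it returns improves on the last.

They suggested the tensor method of Janzamin et al. (2015) as the oracle. That method learns one hidden layer with full-rank weights under a known input density, such as the Gaussian. Its guarantee does not carry over to the inside of a deep network, where the label also depends on all the blocks that have not yet been learned.

This is a real obstacle. If local pseudorandom generators exist, then plain ReLU networks of depth three cannot be learned in polynomial time from Gaussian inputs, even when their weights are randomly perturbed (Daniely et al., 2023a).

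### 1.1 Summary of Results

We extend the full-rank guarantee from one hidden layer to ResNets of unbounded depth. Theorem 4.4 gives a sequential algorithm that recovers all hidden units and reaches prediction error $\varepsilon$. Its time is polynomial in the dimension, a condition number, the inverse size of the perturbation, and $1/\varepsilon$.

To our knowledge, this is the first polynomial-time algorithm that recovers ReLU networks of unbounded depth from random examples with scalar labels. The blocks may be dense and need not be close to the identity. Their contributions need not decay with depth. The hypotheses hold for well-conditioned networks with blocks of logarithmic width (Proposition 4.2). They also hold for networks that simulate arbitrary circuits (Proposition 4.3).

The proof has three parts.

1. **Isolation.** Each unit has two fixed directions such that differentiating the output along both removes the kinks of all other units (Lemma 3.2).
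2. **A weak learner.** Given the earlier blocks, a convex program finds the next block, with a polynomial loss of accuracy (Lemma 4.6).
3. **Boosting the accuracy.** A least squares step halves the error of all blocks found so far, without knowing the later ones (Lemma 4.7). The losses therefore do not compound with depth.

The main restrictions are Gaussian inputs and a total number of hidden units below the input dimension. The algorithm is not gradient descent, and its exponent is large.

### 1.2 Related Works

Nitanda and Suzuki (2018) and Suggala et al. (2020) developed the boosting view of ResNets, again under weak learning conditions.

For one hidden layer, polynomial-time algorithms are known for non-degenerate weights (Janzamin et al., 2015; Zhong et al., 2017; Awasthi et al., 2021). They are also known for positive output weights (Diakonikolas et al., 2026; Zheng, 2026). For deeper ReLU networks, the algorithm of Chen et al. (2021) is exponential in the network size. That of Daniely et al. (2023b) treats random networks and is polynomial for constant depth and accuracy.

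Deep networks can also be attacked with chosen queries (Rolnick and Kording, 2020; Carlini et al., 2020; Fiedler et al., 2021; Tang et al., 2026). From that literature we take the decomposition of the Hessian into one term per unit, and the observation that the kinks of later units bend at those of earlier ones. Our learner makes no queries.

**Comparison with hierarchical learning.** Allen-Zhu and Li (2023) learn networks with skip connections, quadratic activations and slowly growing depth, assuming that deeper layers contribute much less to the output. Our refitting of earlier blocks is similar in purpose to their backward feature correction. Ren et al. (2026) learn random hierarchy models at a cost exponential in the number of levels. Daniely (2026) reaches polynomial depth when the intermediate concepts are supplied as labels. These works analyze gradient methods, which we do not. We obtain polynomial dependence on depth from the final label alone.

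**Borrowed tools.** Equation (2) below is a version of the abs-normal form (Griewank, 2013), and its explicit inverse is familiar from autoregressive flows (Papamakarios et al., 2017). Stein's identity is used as in Janzamin et al. (2015). Learning a function from differential operators that annihilate it appears in Kayal (2012). We also use:

- spectral averaging (Wegner, 1981);
- the partial transpose relaxation (see Doherty et al., 2004);
- extraction of solutions from moment matrices (Henrion and Lasserre, 2005);
- random elements of an approximate commutant (Maehara and Murota, 2011).

## 2 Preliminaries

**Residual blocks.** Let $\sigma(z)=\max(z,0)$. A ResNet with $T$ blocks has hidden units $j=1,\dots,s$, numbered block by block. Let $t(j)$ be the block of unit $j$. On input $x\in\mathbb R^n$ the network computes $g_1=x$ and

$$p_j=a_j\cdot g_{t(j)}+b_j,\qquad g_{t+1}=g_t+\sum_{t(j)=t}v_j\,\sigma(p_j),\qquad F=w\cdot g_{T+1}+b_{s+1}.\tag{1}$$

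We put $a_{s+1}=w$, $p_{s+1}=F$ and $t(s+1)=T+1$. The *kink* of unit $j$ is the surface $\{p_j=0\}$. We write $D_j=\mathbf 1[p_j>0]$. The *pattern* of a block is the list of its $D_j$.

**Examples.** Inputs are independent with law $\gamma=N(0,I_n)$. Labels satisfy
$$\mathbb E[y\mid x]=\varphi(F(x)),\qquad \operatorname{Var}(y\mid x)\le\kappa^2,$$
where $\kappa\ge2$. The known link $\varphi$ is the identity (regression) or the logistic function (binary classification).

**Perturbation.** An adversary chooses the network. Each $v_j$ then receives independent noise $N(0,\tau^2I_n)$, with $0<\tau\le1$. The target is the perturbed network.

**Features.** The features available to block $t$ are
$$h_t=\big(1,\;x,\;(\sigma(p_i))_{t(i)<t}\big).$$
Thus $p_j=\theta_j\cdot h_{t(j)}$, where $\theta_j=(b_j,a_j,(a_j\cdot v_i)_i)$. For a coefficient vector $\vartheta$, let $\vartheta_x$ be the part that multiplies $x$. Write $\Theta_t=(\theta_j)_{t(j)\le t}$.

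Let $\Pi_t$ project onto the orthogonal complement of $\{a_i:t(i)<t\}$. Moving $x$ along the range of $\Pi_t$ changes no unit before block $t$, so $h_t$ is affine along these directions. Define

$$\rho_j=|\Pi_{t(j)}a_j|,\qquad u_j=\Pi_{t(j)}a_j/\rho_j,\qquad x^{(j)}=x-p_j(x)\,u_j/\rho_j .$$

The point $x^{(j)}$ is where the line $x+\mathbb Ru_j$ meets the kink of $j$. An estimate $\hat\Theta_t$ defines $\hat p,\hat h,\hat\Pi,\hat\rho,\hat u$ by the same formulas.

**Normalization.** Since $\sigma(-z)=\sigma(z)-z$, a unit is determined only up to a nonzero factor. Replacing each hidden $p_j$ by $\pm p_j/\rho_j$ gives new coefficients $\theta_j$ for the same function, with all $\rho_j=1$ (Appendix A). We call these coefficients *normalized*.

**Notation.** For a failure probability $\delta\in(0,1)$, let $\Lambda=n\kappa/(\tau\delta)$. Both $a\lesssim b$ and $a=O^*(b)$ mean $|a|\le\Lambda^{c}b$ for an absolute constant $c$. In particular, $c$ never depends on the depth. A quantity is *small* if it is at most $\Lambda^{-c}$ for a sufficiently large absolute constant $c$. Time counts real arithmetic operations, with eigendecomposition as a polynomial-time primitive.

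## 3 ResNet in Pre-activation Coordinates

Suppose $a_1,\dots,a_{s+1}$ are linearly independent. Complete them to an invertible $n\times n$ matrix $A$ by appending, as rows, an orthonormal basis of their orthogonal complement. For the added rows put $p_l=a_l\cdot x$ and $b_l=0$. Then (1) reads

$$p=Ax+b+C\sigma(p),\tag{2}$$

where $C_{kj}=a_k\cdot v_j$ if $t(j)<t(k)$, and all other entries of $C$ vanish.

The identity loops enter here. They give every unit direct access to $x$, so $A$ can be invertible. In a plain network, the rows of $A$ beyond the first layer would be zero.

The map $x\mapsto p$ is deep, but it is a bijection with a shallow inverse:

$$x=A^{-1}\big(p-b-C\sigma(p)\big).\tag{3}$$

The derivative $\partial x/\partial p_j$ takes only two values:

$$\beta_j=A^{-1}e_j\ \text{ when }p_j<0,\qquad \alpha_j=A^{-1}(e_j-Ce_j)\ \text{ when }p_j>0 .$$

A *cell* is the preimage of an open orthant. On a cell, $\nabla p=MA$, where $M=(I-CD)^{-1}$ and $D=\operatorname{diag}(D_j)$. Put $\tilde C=MC$. The entry $\tilde C_{kj}$ is the total influence of the output of $j$ on $p_k$. It depends on $x$ only through the patterns of the blocks strictly between $j$ and $k$.

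Let $J_k=\varphi'(F)\,\tilde C_{s+1,k}$. Let $\mu_k$ be the measure on the kink of $k$ with density $\gamma(x)/|\nabla p_k|$ with respect to surface area. Finally, let $\mathcal D_v\psi=\partial_v\psi-(v\cdot x)\psi$.

Test functions $\psi$ below are Borel, and twice continuously differentiable along the directions in which they are differentiated. They and those derivatives grow at most polynomially.

**Lemma 3.1.** *For all directions $v,v'$,*

$$\mathbb E[y\,\mathcal D_v\mathcal D_{v'}\psi]=\sum_{k=1}^s\int J_k\,(\partial_vp_k)(\partial_{v'}p_k)\,\psi\,d\mu_k+\mathbb E\big[\varphi''(F)(\partial_vF)(\partial_{v'}F)\psi\big].$$

This sum mixes all the units. But when $j$ is on, moving along $\alpha_j$ changes only $p_j$. When $j$ is off, the same is true of $\beta_j$. So for these two directions, every term except one has a zero factor.

**Lemma 3.2 (Isolation).** *For every unit $j$, at any depth,*

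$$\mathbb E[y\,\mathcal D_{\alpha_j}\mathcal D_{\beta_j}\psi]=\int J_j\,\psi\,d\mu_j .$$

Both lemmas are proved in Appendix B.

## 4 Sequential Learning of ResNet Blocks

### 4.1 Regularity Condition

Call an input $x$ *switchable* if every unit $j$ satisfies
$$|u_j\cdot x^{(j)}|\le\sqrt{\log\kappa}\qquad\text{and}\qquad\varphi'(F(x^{(j)}))\ge1/\kappa .$$
From such an input, each unit can be brought to its kink without going far into the Gaussian tail. The second inequality is automatic for regression.

**Definition 4.1.** A ResNet is *$(\kappa,\pi)$-regular* if the following hold.

- **(R1)** We have $s<n$, and the singular values of the matrix with rows $a_1,\dots,a_s,w$ lie in $[1/\kappa,\kappa]$. All $|v_j|$ and $|b_j|$ are at most $\kappa$.
- **(R2)** Every $g_t$ is $\kappa$-Lipschitz in $x$.
- **(R3)** For every unit $j$ and each sign, $\Pr(x\text{ is switchable and }\pm p_j>0)\ge1/\kappa$.
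- **(R4)** In every block but the last, no pattern has probability above $\pi$.

None of these conditions says that a block helps to predict the label. The next two propositions, proved in Appendix F, give examples.

**Proposition 4.2 (Well-conditioned networks).** *Fix $K$. Suppose that $s<n$, that the singular values in (R1) lie in $[1/K,K]$, and that every $g_t$ is $K$-Lipschitz. Suppose also that $|v_j|,|b_j|\le n$, that $|\mathbb Ep_j|\le K$ for $j\le s+1$, and that every block but the last has at least $m$ units. Then the network is $(n^{O(1)},3e^{-\Omega(m)})$-regular. It remains so when each $v_j$ moves by at most a sufficiently small inverse polynomial in $n$. The constants depend only on $K$.*

**Proposition 4.3 (Circuits).** *Take a Boolean circuit of size $S$, fan-in two and any depth. Let $m\ge1$ and $0<\varepsilon<1/2$. There is an $((n/\varepsilon)^{O(1)},3e^{-\Omega(m)})$-regular ResNet with $n=O(Sm)$ such that, with probability at least $1-\varepsilon$, $\operatorname{sign}F(x)$ is the value of the circuit on the signs of the first coordinates of $x$. Both properties persist when each $v_j$ moves by at most a sufficiently small inverse polynomial in $n/\varepsilon$.*

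In both cases, a small inverse polynomial $\tau$ and a logarithmic $m$ suffice for the theorem below. The depth can be of order $n/\log n$.

### 4.2 The Sequential Algorithm

The algorithm uses two accuracies $\Delta_1<\Delta_0$. Each is a fixed negative power of $\Lambda$, chosen in Section 4.5.

> **Algorithm 1: learning a ResNet block by block**
>
> 1. For $t=1,\dots,T$:
>    - Append block $t$, using Algorithm 2 with $\Delta=\Delta_1$.
>    - Refit blocks $1,\dots,t$, using Algorithm 3 with $\Delta=\Delta_0,\Delta_0/2,\dots$ down to $\Delta_1$.
> 2. Continue refitting until $\Delta/(\varepsilon\delta)$ is small.
> 3. Fit the output layer on $\hat h_{T+1}$ by convex optimization.

**Theorem 4.4 (Learning at any depth).** *There is an absolute constant $c$ with the following property. Given $T,\kappa,\tau,\delta$ and $0<\varepsilon<1$, Algorithm 1 uses at most $(\Lambda/\varepsilon)^c$ examples and time. With probability at least $1-\delta$ over the perturbation, the examples and its own coins, the following holds. If the target is $(\kappa,\Lambda^{-c})$-regular, the algorithm returns a ResNet $\hat F$ with the same block widths such that*

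$$\mathbb E\big(\varphi(\hat F(x))-\varphi(F(x))\big)^2\le\varepsilon .$$

*Moreover, after permuting units within blocks, there are factors $\lambda_j=\pm1/\rho_j$ such that*
$$|\hat p_j(x)-\lambda_jp_j(x)|\le\varepsilon(1+|x|)\qquad\text{for all hidden units $j$ and all }x.$$

In place of a weak learning assumption, we prove that every unit leaves a detectable trace in the label. Let
$$H_j=\int J_j\,h_{t(j)}h_{t(j)}^{\top}\,d\mu_j .$$
Appendix C defines an event of probability at least $1-\delta/2$, on which we call the perturbation *good*. Lemmas 4.5–4.7 assume a $(\kappa,\pi)$-regular target and a good perturbation. They hold for every choice of normalized coefficients.

**Lemma 4.5 (Every unit has an edge).** *We have $H_j\theta_j=0$, and $|H_jz|\gtrsim|z|$ for all $z\perp\theta_j$.*

### 4.3 Oracle Implementation for One Block

For a unit $j$ in the next block, Lemma 3.2 says that the operator $(\theta_j\cdot h_t)\,\partial_{\alpha_j}\partial_{\beta_j}$ annihilates $\varphi(F)$. Its coefficients are linear in features that we already know. Algorithm 2 searches for such operators through a convex relaxation, extracts candidates for $\theta_j$, and tests them.

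Fix a $C^2$ piecewise polynomial $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. In Algorithms 2 and 3, every expectation is estimated entrywise to within $\Delta^2$ from fresh examples. The variances are polynomial in $\Lambda/\Delta$, so polynomially many examples suffice by Chebyshev's inequality.

> **Algorithm 2: finding block $t$**
>
> The input is $\hat\Theta_{t-1}$ and an accuracy $\Delta$. Write $\hat h=\hat h_t\in\mathbb R^N$ and $\hat\Pi=\hat\Pi_t$.
>
> 1. Form a matrix $\hat{\mathcal M}$ with a row for each monomial $P$ of degree at most $9$ in $N$ variables, and a column for each $(i,a,b)\in[N]\times[n]^2$. Its entries are
> $$\mathbb E\big[y\,\mathcal D_{\hat\Pi e_a}\mathcal D_{\hat\Pi e_b}(\hat h_iP(\hat h))\big].$$
> 2. Consider symmetric matrices $Z$ with blocks $Z_{ik}\in\mathbb R^{n^2\times n^2}$, for $i,k\in[N]$, subject to
> $$Z\succeq0,\qquad Z_{ik}=Z_{ki},\qquad \operatorname{tr}Z\le1,\qquad\operatorname{tr}(\hat{\mathcal M}Z\hat{\mathcal M}^\top)\le\Delta .$$
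> With $G=\sum_iZ_{ii}+\sqrt\Delta\,I$, maximize $\log\det G$ to within $1$. Put $Y_{ik}=G^{-1/2}Z_{ik}G^{-1/2}$.
> 3. Diagonalize the quadratic form $R\mapsto\sum_{i,k}\|Y_{ik}R-RY_{ik}\|_F^2$ on symmetric matrices. Draw a standard Gaussian $R$ from the span of its eigenvectors with eigenvalue at most $\Delta^{1/5}$. For each $e$ in an orthonormal eigenbasis of $R$, take as a candidate a top unit eigenvector $\vartheta$ of $(e^\top Y_{ik}e)_{i,k}$.
> 4. With $\eta=\Delta^{1/20}$ and $v=\hat\Pi\vartheta_x$, estimate
> $$\Sigma(\vartheta)=\mathbb E\big[y\,\mathcal D_v^2\big(\chi(\vartheta\cdot\hat h/\eta)\,\hat h\hat h^\top\big)\big].$$
> Accept $\vartheta$ if the second smallest singular value is at least $\Lambda^{-c_1}$, where $c_1$ is an absolute constant.
> 5. Keep a maximal set of accepted candidates whose lines are pairwise at angle at least $\Delta^{1/640}$. Return $\vartheta/|\hat\Pi\vartheta_x|$ for each.

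**Lemma 4.6 (Weak learner).** *Suppose $\Delta$ is small, $\pi\le\Delta$ and $|\hat\Theta_{t-1}-\Theta_{t-1}|\le\Delta$. With probability at least $1-\delta/(8n)$, Algorithm 2 returns exactly one vector for each unit $j$ of block $t$, and that vector is $\pm\theta_j+O^*(\Delta^{1/320})$. Its time is polynomial in $\Lambda/\Delta$.*

The proof is in Appendix D.

### 4.4 Boosting the Accuracy

Iterating Lemma 4.6 alone would cost time doubly exponential in $T$. We therefore restore the accuracy after each block, using the fact that $p_k$ vanishes on its own kink. Let $\xi_k=\nabla_{\Theta_t}p_k$, and let $\hat\xi_k$ be the same gradient at $\hat\Theta_t$, with the convention $\sigma'(0)=0$.

> **Algorithm 3: refitting blocks $1,\dots,t$**
>
> With $\eta=\Delta^{3/4}$, define $\mathcal K_k(\psi)=\mathbb E\big[y\,\mathcal D_{\hat u_k}^2(\chi(\hat p_k/\eta)\psi)\big]$. Return $\hat\Theta_t+\dot\Theta$, where $\dot\Theta$ is the least squares solution of the linear equations
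> $$\mathcal K_k\big(\hat\xi_k\,(\hat p_k+\hat\xi_k\cdot\dot\Theta)\big)=0,\qquad \hat\rho_k+\nabla\rho_k(\hat\Theta_t)\cdot\dot\Theta=1,\qquad t(k)\le t .$$

**Lemma 4.7 (Error halving).** *Suppose $\Delta$ is small and $|\hat\Theta_t-\Theta_t|\le\Delta$. With probability at least $1-\delta\Delta/(16n)$, the output of Algorithm 3 has error $O^*(\Delta^{3/2})$, which is at most $\Delta/2$. Its time is polynomial in $\Lambda/\Delta$.*

The proof is in Appendix E.

### 4.5 Generalization Error Analysis

*Proof of Theorem 4.4.* Choose $\Delta_0$ small enough for Lemma 4.7. Choose $\Delta_1$ small enough for Lemma 4.6, and so that the total error $O^*(\Delta_1^{1/320})$ after appending a block is at most $\Delta_0$. Take $c$ large enough that $\Lambda^{-c}\le\Delta_1$.

By induction, round $t$ ends with $|\hat\Theta_t-\Theta_t|\le\Delta_1$ for some normalized $\Theta_t$. The signs returned by Algorithm 2 merely select the normalization of the new block. The same two accuracies serve in every round, so the total cost is polynomial. The failure probabilities of all calls sum to at most $\delta/4$.

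After step 2, the stability bound (6) of Appendix A gives the claim about hidden units.

For step 3, let $\Phi'=\varphi$ and consider the convex loss $\mathbb E[\Phi(\theta\cdot\hat h_{T+1})-y\,\theta\cdot\hat h_{T+1}]$. Write $\hat F=\theta\cdot\hat h_{T+1}$. Up to an additive constant, the loss equals
$$\mathbb E\big[\Phi(\hat F)-\Phi(F)-\varphi(F)(\hat F-F)\big].$$
Since $0\le\varphi'\le1$, this lies between $\frac12\mathbb E(\varphi(\hat F)-\varphi(F))^2$ and $\frac12\mathbb E(\hat F-F)^2$. At $\theta=\theta_{s+1}$ it is $O^*(\Delta^2)$.

Projected stochastic gradient descent, on a ball of radius $O^*(1)$ containing $\theta_{s+1}$, brings its expectation below $\varepsilon\delta/8$ in polynomially many steps. Markov's inequality gives the error bound with probability at least $1-\delta/4$.

Finally, the vectors $\hat a_1,\dots,\hat a_s$ are linearly independent. After an arbitrarily small change of $\hat w$, they remain so with $\hat w$ added. Solving $\hat a_k\cdot\hat v_j=\hat C_{kj}$ for $t(k)>t(j)$ puts $\hat F$ in the form (1). ∎

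## 5 Conclusions and Future Works

For regular, randomly perturbed ResNets on Gaussian inputs, sequential learning works at any depth with no oracle. The identity loops make the map from inputs to pre-activations invertible, and this lets a scalar label reveal each unit separately.

Lemma 3.2 uses the linear independence of all the vectors $a_j$, so networks with more units than input coordinates need a new idea. We also leave open whether the input density must be known, and whether gradient descent can achieve the same guarantee.

---

# Appendix

## A Normalization and Basic Estimates

Assume (R1) and (R2). Throughout the appendix, $W=1+|x|$.

**Norm bounds.** For diagonal $D$ with entries in $[0,1]$, let $M(D)=(I-CD)^{-1}$. By (3), every $0/1$ matrix $D$ occurs on some cell, where $\nabla p=M(D)A$. Hence $\|M(D)\|\lesssim1$ for these $D$. Since $C$ is strictly triangular, $M(D)=\sum_k(CD)^k$ is affine in each entry of $D$. The bound therefore holds for all $D$, and

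$$\|A\|,\ \|A^{-1}\|,\ |b|,\ \|C\|,\ \|M(D)\|\ \lesssim\ 1 .\tag{4}$$

**Normalization.** Let $S$ be diagonal, with entries $\lambda_j=\pm1/\rho_j$ for $j\le s$ and $1$ otherwise. Note that $1/\kappa\le\rho_j\le\kappa$. Let $E$ be the diagonal indicator of the negative entries of $S$. Then $\sigma(p)=|S|^{-1}\sigma(Sp)+Ep$. So $p'=Sp$ satisfies (2) with

$$(A',b',C')=S\,M(E)\,\big(A,\;b,\;C|S|^{-1}\big).$$

The block structure and the projections $\Pi_t$ are unchanged, and $\rho'_j=1$. The bounds (4) persist, the last one because $\nabla p'=S\nabla p$.

For fixed $S$, this change of coefficients acts on each $\Theta_t$ separately. Its inverse is the same formula with $S^{-1}$, and both maps have derivative $O^*(1)$. Thus $\xi_j$ changes by a fixed linear map whose norm and inverse norm are $O^*(1)$. So does $h_t$, by the formula for $\sigma(p)$ and its counterpart for $\sigma(p')$.

The measure $\mu_j$ is divided by $|\lambda_j|$. By (8) below, $\tilde C_{kj}=\partial_{\beta_j}p_k-\partial_{\alpha_j}p_k$, so this entry is multiplied by $\lambda_k/|\lambda_j|$. The points $x^{(j)}$ do not move.

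**Stability.** Let $|\hat\Theta_t-\Theta_t|\le\Delta$ with $\Delta$ small, and write $\Theta_t-\hat\Theta_t=(\dot A,\dot b,\dot C)$. Restrict all matrices to the first $t$ blocks. By (4), $\hat M(D)=M(D)+O^*(\Delta)$ for all $D$. Subtracting the two versions of (2) gives

$$p-\hat p=\hat M(D')\big(\dot Ax+\dot b+\dot C\sigma(p)\big).\tag{5}$$

Here $D'_i\in[0,1]$ is the difference quotient of $\sigma$ between $p_i$ and $\hat p_i$. We can take $D'_i=D_i$ whenever $D_i=\hat D_i$. Consequently

$$|\hat p-p|,\ |\hat h-h|\ \lesssim\ \Delta W .\tag{6}$$

Since $A$ is well conditioned, $\Pi_t$, $u_j$ and $\rho_j$ have first and second derivatives $O^*(1)$ in a small neighborhood of the true coefficients.

**Kink measures.** Let $\gamma_1$ be the standard normal density. For normalized coefficients, $\partial_{u_k}p_k=1$. Integrating along lines parallel to $u_k$ gives

$$\int\psi\,d\mu_k=\mathbb E\big[\psi(x^{(k)})\,\gamma_1(u_k\cdot x^{(k)})\big].\tag{7}$$

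In particular, $\mu_k(\Omega)\le\Pr(\Omega)$ if $\Omega$ is determined by the units in blocks before $t(k)$.

**Lemma A.1.** *Let $r\ge0$ be a constant. Then $\int W^rd\mu_k\lesssim1$.*

*Further, let $l\in[n]$, and let $\nu$ be $\gamma$ or some $\mu_k$ with $k\ne l$. Let $\Omega$ be $\{p_l>0\}$ or $\{p_l<0\}$. Suppose that on $\Omega$ the function $\ell$ is affine in $p_l$ when the other coordinates of $p$ are fixed, with slope at least $\varrho$ in absolute value. Then*
$$\int_\Omega W^r\,\mathbf 1[|\ell|\le\eta W]\,d\nu\lesssim\eta/\varrho .$$

*Proof.* The map (3) has constant Jacobian determinant, so $p$ has density $f(p)=\gamma(x(p))/|\det A|$. In these coordinates, $\mu_k$ has density $f$ on the hyperplane $p_k=0$.

Put $f_r=W^rf$. By (4), $|\partial f_r/\partial p_l|\lesssim f_{r+1}$. Hence, for fixed values of the other coordinates,
$$\sup_{p_l}f_r\lesssim\int f_{r+1}\,dp_l .$$
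Taking $l=k$ gives $\int W^rd\mu_k\lesssim\mathbb EW^{r+1}\lesssim1$.

For the second claim, use $\mathbf 1[|\ell|\le\eta W]\le W^2\min(1,\eta^2/\ell^2)$. The integral of this minimum over $p_l$ is at most $4\eta/\varrho$. The whole integral is therefore $\lesssim(\eta/\varrho)\int W^{r+3}d\nu$. ∎

## B Proof for Lemmas 3.1 and 3.2: Isolating One Unit

Each cell is a polyhedron on which $F$ is affine. Turning on $D_k$ changes $M$ by $MCe_ke_k^\top M$, and neither $MCe_k$ nor $e_k^\top M$ depends on $D_k$. So across a facet in the kink of $k$, the gradient of $\varphi(F)$ jumps by $J_k\nabla p_k$.

We have $(\mathcal D_v\psi)\gamma=\partial_v(\psi\gamma)$. In particular the operators $\mathcal D_v$ commute, and
$$\mathbb E[y\,\mathcal D_v^2\psi]=\int\varphi(F)\,\partial_v^2(\psi\gamma)\,dx .$$

Almost every line parallel to $v$ crosses facets transversally and avoids faces of lower dimension. On such a line, the second derivative of $\varphi(F)$ is $\varphi''(F)(\partial_vF)^2$ plus an atom $J_k|\partial_vp_k|$ at each crossing of kink $k$.

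Integrate by parts on each line and then integrate over lines. Passing from lines to surface area contributes a factor $|\partial_vp_k|/|\nabla p_k|$. This proves Lemma 3.1 for $v=v'$, and polarization gives the general case.

Next, $M=I+\tilde CD$ gives

$$\partial_{\beta_j}p_k=\delta_{kj}+\tilde C_{kj}D_j,\qquad\partial_{\alpha_j}p_k=\delta_{kj}-\tilde C_{kj}(1-D_j).\tag{8}$$

Since $\tilde C_{jj}=0$, the product of these two numbers is $\delta_{kj}$. This includes $k=s+1$, where $p_k=F$. Lemma 3.2 follows. ∎

## C Proof for Lemma 4.5: Every Unit Has an Edge

### C.1 The effect of the perturbation

**Lemma C.1 (Spectral averaging).** *Let $H_0$ and $\Gamma\succeq0$ be symmetric $d\times d$ matrices, and let $\omega$ have density at most $L$. For Borel $f:\mathbb R\to[0,\infty]$, with the convention $0\cdot\infty=0$,*
$$\mathbb E\operatorname{tr}\big(\Gamma f(H_0+\omega\Gamma)\big)\le Ld\int f .$$

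*Proof.* Choose eigenpairs $(\lambda_i(\omega),q_i(\omega))$ analytic in $\omega$. Then $\lambda_i'=q_i^\top\Gamma q_i\ge0$, and the trace is $\sum_if(\lambda_i)\lambda_i'$. Change variables in each term. ∎

Write $\|\psi\|_j^2=\int\varphi'(F)\,\psi^2\,d\mu_j$. The perturbation is *good* if it has the property in the next lemma.

**Lemma C.2.** *With probability at least $1-\delta/2$, the following holds. If the target is regular, then all normalized coefficients satisfy:*

- **(G1)** *For each unit $j$, each $\psi\in\{h_{t(j)},\xi_j\}$ and each unit vector $z$,*
$$\|\psi\cdot z\|_j^4\lesssim\Big|\int J_j\,\psi\psi^\top z\,d\mu_j\Big| .$$
- **(G2)** *If $t(j)<t(k)\le T$, then $\Pr_x(|\tilde C_{kj}|\le r)\lesssim\sqrt r$ for all $r>0$.*

*Proof.* By Appendix A, it suffices to treat the original coefficients. The singular value condition in (R1) does not depend on the perturbation, so we may assume it. Then each $C_{kj}$ with $t(j)<t(k)$, conditioned on all other entries of $C$, is Gaussian with standard deviation at least $\tau/\kappa$.

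For (G1), condition on every entry except $\omega=C_{s+1,j}$. Neither $\mu_j$ nor $\psi$ depends on $\omega$. Nor does $F$ on the kink of $j$, since $\sigma(p_j)=0$ there. Also, $\tilde C_{s+1,j}$ is $\omega$ plus a function that does not involve $\omega$. Hence
$$H:=\int J_j\psi\psi^\top d\mu_j=H_0+\omega\Gamma,\qquad\Gamma=\int\varphi'(F)\psi\psi^\top d\mu_j .$$

Apply Lemma C.1 with $f(\lambda)=|\lambda|^{-1/2}\mathbf 1[|\lambda|\le1]$. By Markov's inequality, except with probability $\delta/(8n)$, the eigenpairs of $H$ satisfy
$$\sum_{|\lambda_i|\le1}|\lambda_i|^{-1/2}\,q_i^\top\Gamma q_i\lesssim1 .$$
For a regular target, Lemma A.1 gives $\operatorname{tr}\Gamma\lesssim1$, so the sum over all $i$ is also $O^*(1)$. The Cauchy–Schwarz and Jensen inequalities now give

$$z^\top\Gamma z\le\Big(\sum_i|z\cdot q_i|\,|\Gamma^{1/2}q_i|\Big)^2\lesssim\sum_i(z\cdot q_i)^2|\lambda_i|^{1/2}\le|Hz|^{1/2}.$$

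For (G2), note that $\tilde C_{kj}(x)$ is $C_{kj}$ plus a function that does not involve $C_{kj}$. So $\mathbb E_x|\tilde C_{kj}|^{-1/2}$ has expectation $O^*(1)$ over the perturbation. It is therefore $O^*(1)$ except with probability $\delta/(4n^2)$. Markov's inequality in $x$ gives (G2), and a union bound finishes the proof. ∎

### C.2 The kinks determine the weights

The next lemma treats all of the first $t$ blocks at once. An induction over blocks would lose a factor exponential in $t$.

**Lemma C.3 (Rigidity).** *Let the target be regular and $\Theta_t$ normalized. Let $\dot p_k$ and $\dot\rho_k$ denote derivatives in a direction $\dot\Theta=(\dot A,\dot b,\dot C)$. Then*
$$|\dot\Theta|\lesssim\zeta,\qquad\text{where }\zeta=\max_{t(k)\le t}\big(\|\dot p_k\|_k+|\dot\rho_k|\big).$$

*Proof.* Restrict all matrices to the first $t$ blocks. Then $A$ has a right inverse $A^+$ of norm $O^*(1)$, and
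$$\dot p=M(\dot Ax+\dot b+\dot CDp).$$
The function $\dot p_k$ is affine along $u_k$, with a slope $L_k$ that is constant on each cell. So
$$r_k(x):=\dot p_k(x^{(k)})=\dot p_k(x)-L_kp_k(x)$$
is affine on each cell.

*Step 1: finding a point where $r$ and its gradient are small.* The maps $x\mapsto x^{(k)}$ and $F$ are $O^*(1)$-Lipschitz, and $\log\varphi'$ is $1$-Lipschitz. So there is a neighborhood $\Omega$ of the switchable inputs, of radius $\gtrsim1$, on which
$$\gamma_1(u_k\cdot x^{(k)})\,\varphi'(F(x^{(k)}))\gtrsim1\qquad\text{for all }k .$$
By (7), $\mathbb E[\mathbf 1_\Omega|r|^2]\lesssim\zeta^2$.

Fix a unit $i$ and a value of $D_i$. By (R3) and Lemma A.1, there is a set $\Omega'$ of switchable inputs, of probability at least $1/(2\kappa)$, on which $D_i$ has this value, $|x|\lesssim1$, and all $|p_j|\gtrsim1$.

Choose a radius $\gtrsim1$ so that the ball of this radius around each $x\in\Omega'$ lies in $\Omega$ and in one cell, and so that $\gamma$ varies on it by at most a factor $2$. For $z$ uniform in the centered ball,
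$$\mathbb E\big[\mathbf 1_{\Omega'}(x)\,|r(x+z)|^2\big]\le2\,\mathbb E[\mathbf 1_\Omega|r|^2].$$
Hence some $x\in\Omega'$ has $\mathbb E_z|r(x+z)|^2\lesssim\zeta^2$. Since $r$ is affine on the ball, both $r(x)$ and $\nabla r(x)$ are $O^*(\zeta)$.

*Step 2: solving for $\dot\Theta$.* At such a point, put $L=\operatorname{diag}(L_k)$. The bound on $\nabla r$ reads
$$\dot A+\dot CDMA=(I-CD)LMA+O^*(\zeta).$$
Put $U=\dot AA^+$. Multiplying on the right by $I-A^+A$ gives $\dot A=UA+O^*(\zeta)$. Multiplying instead by $A^+(I-CD)$ gives

$$U(I-CD)+\dot CD=(I-CD)L+O^*(\zeta).\tag{9}$$

At a point with $D_i=0$, column $i$ of (9) is $Ue_i=L_ie_i+O^*(\zeta)$. Such a point exists for every $i$, and $U$ does not depend on the point. So $U$ is diagonal up to $O^*(\zeta)$.

Rescaling the rows of $A$ rescales each $\rho_k$ by the factor of row $k$. Thus $\dot\rho_k=U_{kk}+O^*(\zeta)$. It follows that $U$ and $\dot A$ are $O^*(\zeta)$.

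At a point with $D_i=1$, column $i$ of (9) is now $\dot Ce_i=L_i(e_i-Ce_i)+O^*(\zeta)$. Its $i$th entry gives $L_i=O^*(\zeta)$. Hence $\dot C=O^*(\zeta)$.

At any of these points, (9) then gives $L=O^*(\zeta)$, and so $\dot p=Lp+r=O^*(\zeta)$. Finally,
$$\dot b=(I-CD)\dot p-\dot Ax-\dot CDp=O^*(\zeta).\qquad∎$$

*Proof of Lemma 4.5.* We have $H_j\theta_j=0$ because $p_j=0$ on its kink.

Let $z\perp\theta_j$ be a unit vector, and put $z'=z-(u_j\cdot z_x)\theta_j$. Apply Lemma C.3, with $t=t(j)$, to the direction that changes only $\theta_j$, by $z'$. All $\dot\rho_k$ vanish, and $\dot p_k=0$ for $k\ne j$. So
$$1\le|z'|\lesssim\|z'\cdot h_{t(j)}\|_j=\|z\cdot h_{t(j)}\|_j .$$
Now (G1) gives $|H_jz|\gtrsim1$. ∎

## D Proof for Lemma 4.6: The Weak Learner

Write $h=h_t$ and $\Pi=\Pi_t$. Call an index $l\in[n]$ *old* if it is a unit in a block before $t$, and *new* otherwise. For new $l$, the vectors $\alpha_l$ and $\beta_l$ are orthogonal to every old $a_i$, so they lie in the range of $\Pi$.

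Let $\mathcal M$ be the matrix of step 1, formed with $h$, $\Pi$ and exact expectations. We assume that all estimates are accurate, which fails with probability at most $\delta/(16n)$. By (6), $\hat{\mathcal M}=\mathcal M+O^*(\Delta)$.

We identify vectors in the domain of $\mathcal M$ with matrices $X\in\mathbb R^{N\times n^2}$. Fix a unit $j$ in block $t$, and put
$$Q=\alpha_j\otimes\beta_j,\qquad z=u_j\otimes u_j,\qquad\bar\theta=\theta_j/|\theta_j| .$$
Since $u_j=\Pi a_j$, we have $u_j\cdot\alpha_j=u_j\cdot\beta_j=1$. So $Q\cdot z=1$.

### D.1 Annihilating operators

The matrix $\mathcal M$ may have many null vectors that we cannot describe. It is enough to control how they act on $z$.

**Lemma D.1.** *We have $\mathcal M(\theta_jQ^\top)=0$. For every $X$,*
$$\operatorname{dist}(Xz,\mathbb R\theta_j)\lesssim|\mathcal MX| .$$

*Proof.* Drop the subscript from $\alpha_j$ and $\beta_j$, and let $\mathcal T=\mathcal D_\alpha\mathcal D_\beta$. By Lemma 3.2, the $P$th entry of $\mathcal M(\theta_jQ^\top)$ is
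$$\mathbb E[y\,\mathcal T(p_jP)]=\int J_jp_jP\,d\mu_j=0 .$$

For the second claim, let $\psi=p_j^4h_l$ and $P=\mathcal T^2\psi$. Along the range of $\Pi$, each coordinate $h_i$ of $h$ has constant derivative. So $P$ is a polynomial in $h$ of degree at most $9$, with coefficients $O^*(1)$.

The rule $\mathcal D_v(h_i\psi)=h_i\mathcal D_v\psi+(\partial_vh_i)\psi$ gives
$$h_iP=\mathcal T\Big(\mathcal T(h_i\psi)-2(\partial_\alpha h_i)\mathcal D_\beta\psi-2(\partial_\beta h_i)\mathcal D_\alpha\psi\Big).$$
Apply $\mathcal D_{\Pi e_a}\mathcal D_{\Pi e_b}$, move the outer $\mathcal T$ to the front, and use Lemma 3.2.

On the kink of $j$, a term survives only if four derivatives fall on $p_j^4$. We have $\partial_\alpha p_j=\partial_\beta p_j=1$ and $\partial_{\Pi e_a}p_j=(u_j)_a$. Therefore
$$\mathbb E\big[y\,\mathcal D_{\Pi e_a}\mathcal D_{\Pi e_b}(h_iP)\big]=24\,(u_j)_a(u_j)_b\int J_jh_ih_l\,d\mu_j .$$

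Summing against $X$ shows that $24(H_jXz)_l$ is a linear combination of the entries of $\mathcal MX$, with coefficients $O^*(1)$. Lemma 4.5 finishes the proof. ∎

### D.2 The convex program

Within the subspace $Z_{ik}=Z_{ki}$, the feasible set contains a ball of radius $\gtrsim\Delta$ around a multiple of the identity. The objective is concave, with Lipschitz constant polynomial in $\Lambda/\Delta$. So the ellipsoid method carries out step 2 in polynomial time. Let $Z$ be its output.

Write $Z$ as a sum of positive rank-one matrices and apply Lemma D.1 to each. Since $\operatorname{tr}(\mathcal MZ\mathcal M^\top)\lesssim\Delta$, every unit vector $\vartheta\perp\bar\theta$ satisfies
$$(\vartheta\otimes z)^\top Z(\vartheta\otimes z)\lesssim\Delta .$$
As $0\preceq Z\preceq I$, this gives $\sum_k\vartheta_kZ_{ik}z=O^*(\sqrt\Delta)$ for every $i$.

Because $Z_{ik}=Z_{ki}$, the same holds with the two indices exchanged. So $Z_{ik}z=\bar\theta_i\bar\theta_k\,z'+O^*(\sqrt\Delta)$ for a single vector $z'$. Summing over $i=k$ identifies $z'$, and we obtain

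$$Z_{ik}z=\bar\theta_i\bar\theta_k\,Gz+O^*(\sqrt\Delta).\tag{10}$$

Next we show that $z^\top Gz\gtrsim1$. Let $\bar Q=Q/|Q|$. By Lemma D.1, the matrix $Z'=\bar\theta\bar\theta^\top\otimes\bar Q\bar Q^\top$ has $\operatorname{tr}(\hat{\mathcal M}Z'\hat{\mathcal M}^\top)=O^*(\Delta^2)$, so it is feasible. Its matrix $G'$ dominates $\bar Q\bar Q^\top$.

Put $d=n^2$, and let $\lambda$ be the top eigenvalue of $G^{-1/2}G'G^{-1/2}$. Near-optimality of $Z$ gives
$$3\det G\ge\det\big((1-\tfrac1d)G+\tfrac1dG'\big)\ge(1-\tfrac1d)^{d-1}\,\frac\lambda d\,\det G .$$
So $\lambda\le9d$, and $z^\top Gz\ge(\bar Q\cdot z)^2/(9d)\gtrsim1$.

Each $Z_{ik}$ is symmetric, and $\pm2Z_{ik}\preceq Z_{ii}+Z_{kk}\preceq2G$. So each $Y_{ik}$ is symmetric with norm at most $1$. Let $q$ be the unit vector along $G^{1/2}z$. Since $\|G^{-1/2}\|\le\Delta^{-1/4}$, equation (10) gives

$$|Y_{ik}q-\bar\theta_i\bar\theta_k\,q|=O^*(\Delta^{1/4})\le\varepsilon_1,\qquad\text{where }\varepsilon_1=\Delta^{1/5}.\tag{11}$$

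### D.3 Extracting the common eigenvector

By (11), the quadratic form of step 3 is $O^*(\varepsilon_1^2)$ at $qq^\top$. So $qq^\top$ is within $O^*(\sqrt{\varepsilon_1})$ of a matrix $E$ of unit Frobenius norm in the subspace from which $R$ is drawn.

Write $R=R_0+\omega E$, where $\omega\sim N(0,1)$ is independent of $R_0$. Put $R'=R_0+\omega qq^\top$. We claim that, except with probability $\delta/(16n^2)$, the following both hold for some $\varrho\gtrsim1$:

- $\|R\|_F\lesssim1$;
- at least half of the squared norm of $q$ lies on eigenvalues of $R'$ at distance more than $\varrho$ from the spectrum of $R_0$.

The first follows from Markov's inequality. For the second, apply Lemma C.1 with $\Gamma=qq^\top$ and $f$ the indicator of the $\varrho$-neighborhood of that spectrum. The expected weight of $q$ on the neighborhood is at most $d^2\varrho$, and Markov's inequality applies again.

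So $R'$ has a unit eigenvector $e'$ with $(e'\cdot q)^2\ge1/(2d)$ whose eigenvalue is $\varrho$-far from the spectrum of $R_0$. The eigenvalues of $R_0$ and $R'$ interlace. Hence this eigenvalue is simple and is $\varrho$-far from the other eigenvalues of $R'$.

Since $R-R'=O^*(\sqrt{\varepsilon_1})$, the matrix $R$ has a simple eigenvalue $\lambda$, isolated by $\varrho/2$, with eigenvector $e=e'+O^*(\sqrt{\varepsilon_1})$.

By the choice of subspace, $Y_{ik}R-RY_{ik}=O^*(\sqrt{\varepsilon_1})$. So $(R-\lambda I)Y_{ik}e=O^*(\sqrt{\varepsilon_1})$. The gap then gives
$$Y_{ik}e=(e^\top Y_{ik}e)\,e+O^*(\sqrt{\varepsilon_1}).$$
Taking the inner product with $q$ and using (11) yields $e^\top Y_{ik}e=\bar\theta_i\bar\theta_k+O^*(\sqrt{\varepsilon_1})$.

By a union bound over $j$, the list therefore contains a candidate $\pm\theta_j/|\theta_j|+O^*(\eta^2)$ for every unit of block $t$, except with probability $\delta/(16n)$.

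### D.4 Testing the candidates

By Lemma 3.1, $\Sigma(\vartheta)=\Sigma_0+\sum_{k\le s}\Sigma_k$, where $\Sigma_0$ is the term containing $\varphi''$ and
$$\Sigma_k=\int J_k(\partial_vp_k)^2\,\chi(\vartheta\cdot\hat h/\eta)\,\hat h\hat h^\top d\mu_k .$$

**True candidates are accepted.** Suppose $\vartheta=\pm\bar\theta+O^*(\eta^2)$. The cutoff is supported where $|p_j|\lesssim\eta W$. By Lemma A.1, every term except $\Sigma_j$ is $O^*(\eta)$.

On the kink of $j$ we have $1-\chi\le|\vartheta\cdot\hat h|/\eta\lesssim\eta W$, and $(\partial_vp_j)^2=|\theta_j|^{-2}+O^*(\eta^2)$. Hence
$$\Sigma(\vartheta)=|\theta_j|^{-2}H_j+O^*(\eta).$$
By Lemma 4.5, we can fix $c_1$ so that $\vartheta$ is accepted.

**Accepted candidates are true.** Suppose $\vartheta$ is accepted. Put $\ell=\vartheta\cdot h$ and $v_0=\Pi\vartheta_x$. Since $\|\Sigma(\vartheta)\|\lesssim|v|^2$, we have $|v_0|\gtrsim1$. The cutoff is supported where $|\ell|\lesssim\eta W$.

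For new $l$, the derivative $\partial\ell/\partial p_l$ equals $v_0\cdot\alpha_l$ where $p_l>0$, and $v_0\cdot\beta_l$ where $p_l<0$. For old $l$, we have $\Pi\nabla p_l=0$. So on every cell,

$$v_0=\Pi\nabla\ell=\sum_{l\text{ new}}\frac{\partial\ell}{\partial p_l}\,\Pi\nabla p_l .\tag{12}$$

In particular, on every cell some new $l$ has $|\partial\ell/\partial p_l|>\sqrt\eta$. Lemma A.1 gives $\Sigma_0=O^*(\sqrt\eta)$. For old $k$, we have $\partial_vp_k=O^*(\Delta)$, so $\Sigma_k=O^*(\Delta)$.

For a new unit $k$, let $\Omega_k$ be the part of its kink where $|\partial\ell/\partial p_l|\le\sqrt\eta$ for all new $l\ne k$. We discard the null set where another coordinate of $p$ vanishes. By Lemma A.1, the rest of the kink contributes $O^*(\sqrt\eta)$ to $\Sigma_k$. On $\Omega_k$, applying (12) in the adjacent cell with $p_k<0$ gives

$$v_0=\lambda_k\,\Pi\nabla p_k+O^*(\sqrt\eta),\qquad\text{where }\lambda_k=v_0\cdot\beta_k\text{ and }|\lambda_k|\gtrsim1 .\tag{13}$$

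*Units after block $t$.* Suppose $t(k)>t$. By (8) and (13), on $\Omega_k$ each unit $i$ of block $t$ satisfies
$$v_0\cdot\beta_i=\lambda_k\tilde C_{ki}D_i+O^*(\sqrt\eta),\qquad v_0\cdot\alpha_i=-\lambda_k\tilde C_{ki}(1-D_i)+O^*(\sqrt\eta).$$
If $|\tilde C_{ki}|\ge\eta^{1/4}$ for all these $i$, then $D_i=1$ exactly when $|v_0\cdot\beta_i|>|v_0\cdot\alpha_i|$. This specifies a single pattern of block $t$.

By (7), (G2) and (R4), it follows that $\mu_k(\Omega_k)\lesssim\eta^{1/8}+\pi$. The Cauchy–Schwarz inequality then gives $\Sigma_k=O^*(\zeta)$, where $\zeta=\eta^{1/16}=\Delta^{1/320}$.

*Units in block $t$.* Suppose $t(k)=t$ and $\Omega_k$ is nonempty. Then (13) reads $v_0=\lambda_ku_k+O^*(\sqrt\eta)$. Within a block $u_k\cdot\beta_i=\delta_{ki}$, so this can hold for at most one $k$. It must hold for one, since otherwise $\Sigma(\vartheta)=O^*(\zeta)$ and $\vartheta$ would be rejected.

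Thus $\Sigma(\vartheta)=\Sigma_k+O^*(\zeta)$. On the kink of $k$ we have $|\hat h\cdot\theta_k|\lesssim\Delta W$, so $\Sigma(\vartheta)\theta_k=O^*(\zeta)$. The cutoff also gives $\Sigma(\vartheta)\vartheta=O^*(\eta)$.

The second smallest singular value of $\Sigma(\vartheta)$ is $\gtrsim1$. So $\vartheta$ and $\theta_k/|\theta_k|$ are both within $O^*(\zeta)$ of its bottom singular vector, up to sign. Hence
$$\vartheta=\pm\theta_k/|\theta_k|+O^*(\zeta).$$

**Removing duplicates.** The lines $\mathbb R\theta_k$ in block $t$ are pairwise at angle $\gtrsim1$, because $a_k\cdot\beta_i=\delta_{ki}$. So step 5 keeps exactly one candidate per unit. Since $|\Pi a_k|=1$, its rescaling returns $\pm\theta_k+O^*(\zeta)$. ∎

## E Proof for Lemma 4.7: Error Halving

The functions $\hat p_k$ and $\hat\xi_k$ are affine along $\hat u_k$, so Lemma 3.1 applies to the test functions in Algorithm 3. We use three estimates.

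**(a)** By (6), the cutoff is supported where $|p_k|\lesssim\eta W$. By Lemma A.1, the integral of a fixed power of $W$ over this set is $O^*(\eta)$. This holds under $\gamma$ and under every $\mu_l$ with $l\ne k$, including the units not yet found.

**(b)** On the kink of $k$, we have $1-\chi(\hat p_k/\eta)\lesssim\Delta W/\eta$ and $\partial_{\hat u_k}p_k=1+O^*(\Delta)$.

**(c)** Let $\Omega$ be the set where $D_i\ne\hat D_i$ for some unit with $t(i)<t(k)$. At each point of $\Omega$, some such $i$ has $|p_i|\lesssim\Delta W$. So $\int_\Omega W^rd\mu_k\lesssim\Delta$ for constant $r$. Outside $\Omega$ we have $|\hat\xi_k-\xi_k|\lesssim\Delta W$. Everywhere, $|\xi_k|,|\hat\xi_k|\lesssim W$.

**The system is well conditioned.** By (a)–(c),
$$\mathcal K_k(\hat\xi_k\hat\xi_k^\top)=\int J_k\,\xi_k\xi_k^\top d\mu_k+O^*(\eta+\Delta/\eta).$$
So the matrix of the system is within $O^*(\Delta^{1/4})$ of the linear map
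$$\dot\Theta\longmapsto\Big(\int J_k\,\xi_k\xi_k^\top\dot\Theta\,d\mu_k,\ \ \dot\rho_k\Big)_{t(k)\le t}.$$

For a unit vector $\dot\Theta$, Lemma C.3 gives a $k$ with $|\dot\rho_k|\gtrsim1$ or $\|\xi_k\cdot\dot\Theta\|_k\gtrsim1$. In the second case, (G1) bounds the first component from below. Hence the smallest singular value of the system is $\gtrsim1$.

**The true correction almost solves the system.** Let $\dot\Theta^*=\Theta_t-\hat\Theta_t$ and $q_k=\hat p_k+\hat\xi_k\cdot\dot\Theta^*$. The second term of $q_k$ is the $k$th entry of
$$\hat M(\hat D)\big(\dot Ax+\dot b+\dot C\sigma(\hat p)\big).$$
Row $k$ of $\hat M(D)$ depends only on the entries of $D$ in earlier blocks. Comparing with (5) therefore gives
$$|q_k-p_k|\lesssim\Delta^2W+\Delta W\,\mathbf 1_\Omega .$$

On its own kink $p_k=0$. By (c), that kink contributes $O^*(\Delta^2)$ to $\mathcal K_k(\hat\xi_kq_k)$. On the support of the cutoff, $|q_k|\lesssim\eta W$. By (a), all other terms contribute $O^*(\eta^2)=O^*(\Delta^{3/2})$.

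By Taylor's theorem, the equations for $\rho_k$ hold at $\dot\Theta^*$ up to $O^*(\Delta^2)$. Sampling adds errors $O^*(\Delta^2)$, with the stated probability.

The residual at $\dot\Theta^*$ is thus $O^*(\Delta^{3/2})$. Since the system is well conditioned, its least squares solution is $\dot\Theta^*+O^*(\Delta^{3/2})$. ∎

## F Proof for Propositions 4.2 and 4.3: Examples of Regular Networks

Suppose that (R1) and (R2) hold, and that each $v_j$ moves by at most a sufficiently small inverse polynomial $\tau'$. Then $A$ is unchanged. By Appendix A, $M(D)$ changes by at most $\operatorname{poly}(n,\kappa)\tau'$, and $p$ by at most $\operatorname{poly}(n,\kappa)\tau'W$. Since
$$\nabla g_t=I+\sum_{t(j)<t}D_jv_j\nabla p_j^\top,$$
the Lipschitz constants also change by at most $\operatorname{poly}(n,\kappa)\tau'$.

### F.1 Well-conditioned networks

After such a move, the hypotheses hold with their bounds doubled. So it suffices to prove regularity. Conditions (R1) and (R2) are immediate. Constants in this subsection depend on $K$.

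**(R3).** Each $p_j$ is $K^2$-Lipschitz, so $\mathbb Ep_j^2=O(1)$. Given the component of $x$ orthogonal to $u_j$, the variable $p_j$ is Gaussian with standard deviation $\rho_j\ge1/K$. Its conditional mean is $O(1)$ with probability at least $1/2$. So each sign of $p_j$ has probability at least some constant $c_0>0$.

By Gaussian concentration, $|F|$, all $|p_j|$ and all $|u_j\cdot x|$ are $O(\sqrt{\log n})$, except with probability $c_0/2$. On this event, $|u_j\cdot x^{(j)}|$ and $|F(x^{(j)})|$ are also $O(\sqrt{\log n})$. Such inputs are switchable for $\kappa=n^{O(1)}$.

**(R4).** Let $p_B$ collect $m$ units of block $t$. Given $(I-\Pi_t)x$, this vector is Gaussian. Its covariance is a Schur complement of a principal submatrix of $AA^\top$, so it is at least $K^{-2}I$. Thus $p_B$ has the law of $Y+\omega/K$, where $\omega\sim N(0,I_m)$ is independent of $Y$.

By Gaussian concentration, $|p_B|$ and $|\omega|$ are $O(\sqrt m)$, except with probability $2e^{-m}$. Hence so is $|Y|$. For any such $Y$, half of its coordinates are $O(1)$. Given $Y$, the corresponding signs of $p_B$ are independent, and each takes both values with constant probability. Every pattern therefore has probability at most $2e^{-m}+e^{-\Omega(m)}$. ∎

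### F.2 Circuits

By De Morgan's laws, we may take a circuit of $O(S)$ AND and OR gates over literals, with two outputs $o^+$ and $o^-$ that compute the function and its negation.

Give each unit, and the output, a private input coordinate, written $\omega$ or $\omega'$ below. Let $L=c_0\sqrt{\log(n/\varepsilon)}$ and $\varrho=(\varepsilon/n)^{c_0}$ for a large constant $c_0$. The network is built as follows.

- Block 1 has two control units $p=\omega-L$. Let $\Gamma$ be the sum of their outputs.
- Block 2 has a unit $p=\pm x_i-\Gamma+\varrho(\omega-L)$ for each literal.
- A gate whose input units have outputs $a$ and $b$ uses two consecutive blocks. The first contains $p'=b-a+\varrho(\omega'-L)$. The second contains $p=a+\sigma(p')+\varrho(\omega-L)$ for OR, or $p=b-\sigma(p')+\varrho(\omega-L)$ for AND.
- Every block also has $m$ extra units $p=\omega$, which no other unit reads.
- The output is $F=o^+-o^-+\varrho\,\omega$.

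**(R1) and (R2).** The private coordinates make the smallest singular value at least $\varrho$. So these couplings are realized by vectors $v_j$ of polynomial norm.

A gate outputs $\sigma$ of a maximum or minimum of its inputs, shifted by the terms $\varrho(\omega-L)$ and $\varrho(\omega'-L)$. It is $1$-Lipschitz in $(a,b)$ for the maximum norm. Hence all Lipschitz constants are polynomial, at any depth.

**Correctness.** With probability at least $1-\varepsilon$, all coordinates are at most $L/2$ in absolute value and every circuit input has $|x_i|\ge\varepsilon/(2n)$. Then $\Gamma=0$, and every gate is within $O(S\varrho L)$ of its value in the exact max–min circuit on the inputs $\sigma(\pm x_i)$. That value is at least $\varepsilon/(2n)$ for a true gate and zero for a false one. So the sign of $F$ is correct.

**(R3).** Put one control coordinate in $[3L,3L+1]$ and all other coordinates in $[-L/2,L/2]$. This event has inverse polynomial probability. On it, all literal and gate units are off.

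Gate units then have $|p_j|=O(\varrho L)$ and $\rho_j=\varrho$. All other units have $|p_j|=O(L)$ and $\rho_j\ge1$. So every $|u_j\cdot x^{(j)}|$ and $|F(x^{(j)})|$ is $O(L)$. These inputs are switchable for $\kappa=(n/\varepsilon)^{O(1)}$.

Since either control coordinate may be chosen, both signs occur for the control units. Both signs also occur for the extra units.

To turn on a literal or gate unit $j$, move its coordinate $x_i$ or its private coordinate, respectively, so that $0<p_j<\varrho/4$. This requires a value of size $O(L)$, in an interval of length at least $\varrho/4$. All other literal and gate units stay off. The input remains switchable, and the probability remains inverse polynomial.

**(R4).** The extra units of a block have independent, uniform signs.

**Perturbations.** The events above keep inverse polynomial probability if we also require an inverse polynomial margin $|p_j|$, because $p_j$ has density at most $1/\varrho$. So correctness and (R1)–(R3) survive a sufficiently small move of the $v_j$.

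After the move, the extra units of a block still form a $2$-Lipschitz vector with bounded means and identity conditional covariance. The argument of Section F.1 then gives (R4). ∎
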